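\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\weak}{\xrightarrow{\mathcal{D}}}
\newcommand{\linf}{\ell^\infty_{d^{-p}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{A short proof of the limit laws for empirical optimal transport
on countable metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
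\maketitle

\begin{abstract}
We give a short proof of the distributional limits of Tameling, Sommerfeld and
Munk for the empirical $p$-Wasserstein distance on a countable metric space. It
rests on Kantorovich duality and the multivariate central limit theorem. We draw
the samples from an optimal plan and truncate the dual variables, which turns the
rescaled cost into the maximum of a random series minus a non-negative penalty.
No differentiability of the transport cost is needed. One argument covers one and
two samples, equal and different measures, and unbounded costs.

For different measures and $p>1$ the original statement requires a correction. We
show this by counterexamples and prove the corrected form.
\end{abstract}

\noindent MSC \textit{subject classification} Primary 60F05, 62E20; Secondary
49Q22, 90C08

\noindent\textit{Keywords} optimal transport, Wasserstein distance, limit law,
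Kantorovich duality, unbounded cost

\section{Introduction}

Let $(\calX,d)$ be a countable metric space and $p\ge1$. The Wasserstein distance
of order $p$ between probability measures $r$ and $s$ on $\calX$ is
\begin{equation}\label{eq:W}
W_p(r,s)=\Big(\inf_\pi\sum_{x,y\in\calX}d^p(x,y)\,\pi_{xy}\Big)^{1/p},
\end{equation}
where $\pi$ runs over the couplings of $r$ and $s$. In statistics one or both
measures are replaced by empirical measures $\hat r_n$ and $\hat s_m$, and tests
and confidence intervals call for the limit law of the resulting distance.

On the real line such laws can be derived from the quantile coupling
\citep{MC98,BGM99}. In higher dimensions \citet{BL19} obtained normal limits
after centering at the expectation, and finite spaces were treated by
\citet{SM18}. See \citet{survey} for a survey. The countable case is due to
\citet{TSM19}. Under the condition
\begin{equation}\label{eq:sum}
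\sum_{x\in\calX}d^p(x,x_0)\sqrt{r_x}<\infty
\end{equation}
for some $x_0\in\calX$, their Theorem 2.1 and its two-sample version, Theorem
2.4, describe the limit as the maximum of a Gaussian process over a set of dual
solutions. (We refer to the statements and numbering of the arXiv version.) Their
proof obtains directional Hadamard differentiability from the perturbation theory
of infinite-dimensional programs \citep{BS00} and the stability of optimal plans.
It then applies a central limit theorem (CLT) in Banach spaces of cotype 2
\citep{Jain77} and a delta method for non-linear derivatives \citep{Rom04}.

The simplest later proof that we know is that of
\citet[Corollary 5.1]{HKSM22}. They differentiate the dual problem as a supremum
over a class of $c$-concave functions, obtain the Donsker property of this class
from the Borisov--Dudley--Durst theorem, and apply the functional delta method.
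This requires a bounded cost. A similar argument of \citet{BGL22} requires one
measure to have finite support. In both settings the dual solutions have an a
priori envelope. For unbounded costs they have a natural upper bound, but no
matching lower bound.

Our proof does not need a lower bound. We realize the samples as coordinates of
samples from an optimal plan, and on each pair $(x,y)$ we keep only the dual
variable of the point farther from $x_0$, truncated from below. This gives an
exact identity,
\[
\text{rescaled empirical cost}=\max_K\,(Z_n-R_n),
\]
over a fixed compact set $K$. The random series $Z_n$ converges by the
multivariate CLT and \eqref{eq:sum}. The whole truncation error is contained in
the non-negative term $R_n$, which vanishes at dual solutions and diverges
elsewhere. The limit law follows from the portmanteau theorem. Hadamard
derivatives, the functional delta method, stability theorems for plans or
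potentials, and Banach space or Donsker theorems are not used.

Several ingredients are borrowed. Splitting an optimal plan according to marginal
bounds on the cost is the method by which \citet{SH23} obtain convergence rates
in unbounded settings. Such bounds were used for entropic transport on countable
spaces by \citet{HKM24}. Our tail estimate is the usual one behind the
Borisov--Dudley--Durst condition \citep{Dud14}. Localizing a perturbed maximum
near the unperturbed maximizers goes back to \citet{Dan67} and, in statistics, to
\citet{Sha91}. What we add is the truncation \eqref{eq:f} and the identity
\eqref{eq:identity}.

For $r=s$, and for $p=1$, we obtain the theorems of \citet{TSM19} exactly as
stated there. For $r\ne s$ and $p>1$ they do not hold as stated, for two reasons.
First, the growth restriction placed on the dual solutions can exclude all of
them. We drop it, and then the two-sample law holds under the original
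hypotheses. Second, the one-sample statistic need not be tight if $s$ has only a
finite $p$-th moment. We prove the one-sample law when $s$ also satisfies
\eqref{eq:sum}, as the original two-sample theorem assumes.

The paper is organized as follows. Section \ref{sub:notation} fixes notation, and
Section \ref{sub:main} contains the limit laws and their proof. The
counterexamples are in Section \ref{sub:examples}, and Section \ref{sub:bounded}
treats cases in which no summability condition on $s$ is needed. Appendix
\ref{app} compares the dual sets with and without growth restriction.

\section{Distributional Limits}

\subsection{Transport costs and duality on countable spaces}\label{sub:notation}

We fix $x_0\in\calX$ and write $|x|=d(x,x_0)$, $\supp r=\{x:r_x>0\}$ and
$\ip{r,\lambda}=\sum_xr_x\lambda_x$. Let $\calP_p(\calX)$ be the set of
probability measures with $\sum_x|x|^pr_x<\infty$, and let $\linf$ be the space
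of $\lambda\in\R^\calX$ with $\sup_{x\ne x_0}|\lambda_x|/|x|^p<\infty$.

For a real cost $c$ put $T_c(r,s)=\inf_\pi\ip{\pi,c}$, so that $T_{d^p}=W_p^p$.
We use Kantorovich duality in the following form
\citep[Theorem 5.10, for the discrete topology]{Vil08}. If $|c_{xy}|\le a_x+b_y$
with $a\in L^1(r)$ and $b\in L^1(s)$, then an optimal coupling exists and
\begin{equation}\label{eq:dual}
T_c(r,s)=\max\big\{\ip{r,\lambda}+\ip{s,\mu}:\ \lambda_x+\mu_y\le c_{xy}
\text{ on }\supp r\times\supp s\big\},
\end{equation}
where $\lambda\in L^1(r)$ and $\mu\in L^1(s)$ are functions on the supports. We
denote the set of maximizers by $\Lambda_c(r,s)$, or by $\Lambda(r,s)$ if
$c=d^p$. It is invariant under the \emph{shifts}
$(\lambda,\mu)\mapsto(\lambda-t,\mu+t)$, $t\in\R$. The sets used by
\citet{TSM19} are
\begin{align*}
\calS^*(r)&=\big\{\lambda\in\linf:\ \lambda_x-\lambda_y\le d^p(x,y)
\text{ for }x,y\in\supp r\big\},\\
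\calS^*(r,s)&=\big\{(\lambda,\mu)\in\linf\times\linf:\
\ip{r,\lambda}+\ip{s,\mu}=W_p^p(r,s),\\
&\hspace{11em}\lambda_x+\mu_y\le d^p(x,y)\text{ for }x,y\in\calX\big\}.
\end{align*}

\subsection{Main Results}\label{sub:main}

Let $\hat r_n$ and $\hat s_m$ be the empirical measures of independent i.i.d.\
samples of sizes $n$ and $m$ from $r$ and $s$. Let $G$ be a centered Gaussian
process on $\calX$ with $\E G_xG_y=r_x\one_{\{x=y\}}-r_xr_y$, and let $H$ be an
independent process defined in the same way from $s$.

For $\lambda\in L^2(r)$ the series $\ip{G,\lambda}$ converges in mean square. Its
variance is $\Var_r(\lambda)$, so adding a constant to $\lambda$ has no effect.
Under \eqref{eq:sum} we have $\sum_x|x|^p|G_x|<\infty$ almost surely, and then
the series converges absolutely for all $\lambda\in\linf$. The proof will show
that $\Lambda(r,s)$ consists of the shifts of a compact metrizable set on which
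the limiting process has a continuous version. Maxima over $\Lambda(r,s)$ refer
to this version. They equal the essential supremum of the process, and so do not
depend on the choice of the compact set.

\begin{theorem}[One sample]\label{thm:one}
Let $r,s\in\calP_p(\calX)$, let $r$ satisfy \eqref{eq:sum}, and let
$n\to\infty$.
\begin{enumerate}
\item[a)] We have
\[
n^{\frac1{2p}}W_p(\hat r_n,r)\weak
\Big\{\max_{\lambda\in\calS^*(r)}\ip{G,\lambda}\Big\}^{1/p}.
\]
\item[b)] Let $r\ne s$. If $p>1$, assume that $s$ also satisfies \eqref{eq:sum}.
Then
\[
\sqrt n\big(W_p(\hat r_n,s)-W_p(r,s)\big)\weak
\frac1pW_p^{1-p}(r,s)\max_{(\lambda,\mu)\in\Lambda(r,s)}\ip{G,\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Two samples]\label{thm:two}
Let $r$ and $s$ satisfy \eqref{eq:sum}. Let $n,m\to\infty$ with
$m/(n+m)\to\alpha\in[0,1]$, and put $\rho=(1/n+1/m)^{-1/2}$.
\begin{enumerate}
\item[a)] If $r=s$, then $\rho^{1/p}W_p(\hat r_n,\hat s_m)$ has the limit given
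in Theorem \ref{thm:one} a).
\item[b)] If $r\ne s$, then
\begin{multline*}
\rho\big(W_p(\hat r_n,\hat s_m)-W_p(r,s)\big)\weak\\
\frac1pW_p^{1-p}(r,s)\max_{(\lambda,\mu)\in\Lambda(r,s)}
\big\{\sqrt\alpha\ip{G,\lambda}+\sqrt{1-\alpha}\ip{H,\mu}\big\}.
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:sets}
In both parts b), $\Lambda(r,s)$ may be replaced by $\calS^*(r,s)$ if $p=1$. For
$p>1$ the same holds, with the maximum read as a supremum, if $\calS^*(r,s)$ is
non-empty and $x_0$ is an isolated point of $\calX$. This is checked in Appendix
\ref{app}. Examples \ref{ex:empty} and \ref{ex:small} show that neither proviso
can be omitted.
\end{rem}

All four statements follow from one result for general costs. To include the
one-sample case we allow $m=\infty$, meaning $\hat s_m=s$, $\rho=\sqrt n$ and
$\alpha=1$.

\begin{prop}\label{prop:general}
Suppose that $|c_{xy}|\le a_x+b_y$, where $a,b\ge0$ and
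\begin{equation}\label{eq:ab}
\sum_xa_x\sqrt{r_x}+\sum_yb_y\sqrt{s_y}<\infty.
\end{equation}
Then, for $n,m$ as in Theorem \ref{thm:two} or for $n\to\infty$ and $m=\infty$,
\[
V_n:=\rho\big(T_c(\hat r_n,\hat s_m)-T_c(r,s)\big)\weak
\max_{\Lambda_c(r,s)}
\big\{\sqrt\alpha\ip{G,\lambda}+\sqrt{1-\alpha}\ip{H,\mu}\big\}.
\]
\end{prop}

\begin{proof}
We suppress $m$ in the notation, and let $x$ range over $\supp r$ and $y$ over
$\supp s$. By \eqref{eq:ab}, $a\in L^2(r)$ and $b\in L^2(s)$. The set
\[
K=\big\{\theta=(\lambda,\mu):\ \lambda_x\in[-\infty,a_x],\
\mu_y\in[-\infty,b_y],\ \lambda_x+\mu_y\le c_{xy}\text{ for all }x,y\big\}
\]
is compact and metrizable under pointwise convergence. A real pair with
$\lambda_x+\mu_y\le c_{xy}$ satisfies $(\lambda_x-a_x)+(\mu_y-b_y)\le0$, so the
shift by $t=\sup_x(\lambda_x-a_x)$ makes $\lambda\le a$ and $\mu\le b$. Hence the
maximum in \eqref{eq:dual} may be taken over $K$. The same holds for
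$(\hat r_n,\hat s_m)$, since we can assign the value $-\infty$ to unobserved
points and use the convention $0\cdot\infty=0$.

Fix an optimal coupling $\pi$ of $r$ and $s$, and let
$\Delta_\theta(x,y)=c_{xy}-\lambda_x-\mu_y\in[0,\infty]$. Since
$T_c(r,s)-\ip{r,\lambda}-\ip{s,\mu}=\ip{\pi,\Delta_\theta}$, the set
$\Lambda_c(r,s)$ consists of the shifts of the non-empty compact set
\[
S=\{\theta\in K:\ \Delta_\theta=0\text{ on }\supp\pi\}.
\]

\medskip\noindent\textit{1. An identity for $V_n$.}
For $\theta\in K$ define
\begin{equation}\label{eq:f}
f_\theta(x,y)=
\begin{cases}
\max(\lambda_x,-3a_x)&\text{if }a_x\ge b_y,\\
c_{xy}-\max(\mu_y,-3b_y)&\text{if }a_x<b_y.
\end{cases}
\end{equation}
Then $f_\theta\in L^2(\pi)$ and
\begin{equation}\label{eq:between}
\lambda_x\le f_\theta(x,y)\le c_{xy}-\mu_y.
\end{equation}
Indeed, in the first case $c_{xy}-\mu_y$ is at least $\lambda_x$, and also at
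least $-a_x-2b_y\ge-3a_x$. The second case is symmetric.

Let $\hat\pi$ and $\hat\pi'$ be the empirical measures of independent samples of
sizes $n$ and $m$ from $\pi$, with $\hat\pi'=\pi$ if $m=\infty$. We may take
$\hat r_n$ to be the first marginal of $\hat\pi$ and $\hat s_m$ the second
marginal of $\hat\pi'$, as this gives the correct joint law. Put
\begin{align*}
Z_n(\theta)&=\rho\ip{\hat\pi-\hat\pi',f_\theta}+\rho\ip{\hat\pi'-\pi,c},\\
R_n(\theta)&=\rho\ip{\hat\pi,f_\theta-\lambda}+\rho\ip{\hat\pi',c-\mu-f_\theta}.
\end{align*}
In the difference $f_\theta$ cancels, leaving
$Z_n-R_n=\rho(\ip{\hat r_n,\lambda}+\ip{\hat s_m,\mu}-\ip{\pi,c})$. Thus
\begin{equation}\label{eq:identity}
V_n=\max_K\,(Z_n-R_n).
\end{equation}
By \eqref{eq:between} the two integrands in $R_n$ are non-negative, and their sum
is $\Delta_\theta$. Therefore
\begin{equation}\label{eq:R}
R_n=0\text{ on }S,\qquad
R_n(\theta)\ge\rho\sum_{x,y}\min(\hat\pi_{xy},\hat\pi'_{xy})\,\Delta_\theta(x,y)
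\text{ on }K.
\end{equation}

\medskip\noindent\textit{2. Convergence of $Z_n$.}
Split $\{(x,y):a_x\ge b_y\}$ into rows ($x$ fixed) and its complement into
columns ($y$ fixed), and list all these sets as $A_1,A_2,\dots$ With
$h=c\,\one_{\{a_x<b_y\}}$, definition \eqref{eq:f} reads
$f_\theta=h+\sum_ku_k(\theta)\one_{A_k}$, where $u_k\in C(K)$. For the row of $x$
we have $\|u_k\|_\infty\le3a_x$ and $\pi(A_k)\le r_x$. For the column of $y$ we
have $\|u_k\|_\infty\le3b_y$ and $\pi(A_k)\le s_y$. Now
\[
Z_n=\xi_{n,0}+\sum_{k\ge1}\xi_{n,k}u_k,
\]
where $\xi_{n,0}=\rho\ip{\hat\pi-\hat\pi',h}+\rho\ip{\hat\pi'-\pi,c}$ and
$\xi_{n,k}=\rho(\hat\pi-\hat\pi')(A_k)$. For $k\ge1$ we have
$\E\xi_{n,k}^2\le\rho^2(1/n+1/m)\pi(A_k)=\pi(A_k)$. Hence, by \eqref{eq:ab},
\begin{equation}\label{eq:tail}
\sup_n\E\sum_{k>N}|\xi_{n,k}|\,\|u_k\|_\infty
\le\sum_{k>N}\|u_k\|_\infty\sqrt{\pi(A_k)}\longrightarrow0
\quad\text{as }N\to\infty.
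\end{equation}
By the multivariate CLT, the finite-dimensional laws of $(\xi_{n,k})_{k\ge0}$
converge to those of a centered Gaussian sequence $(\xi_k)_{k\ge0}$, which also
satisfies \eqref{eq:tail}. So $Z=\xi_0+\sum_{k\ge1}\xi_ku_k$ converges uniformly
almost surely, and each partial sum of $Z_n$ converges in law to the
corresponding partial sum of $Z$. Testing against bounded Lipschitz functions and
using \eqref{eq:tail} gives $Z_n\weak Z$ in $C(K)$.

For $\theta\in S$ we have $\lambda=f_\theta$ and $\mu=c-f_\theta$ on $\supp\pi$.
Thus $\lambda\in L^2(r)$, $\mu\in L^2(s)$ and
$Z_n(\theta)=\rho\ip{\hat r_n-r,\lambda}+\rho\ip{\hat s_m-s,\mu}$. By the CLT
again, $Z|_S$ is a continuous version of
$\sqrt\alpha\ip{G,\lambda}+\sqrt{1-\alpha}\ip{H,\mu}$.

\medskip\noindent\textit{3. Passage to the limit.}
Choose finite sets $F_j\uparrow\supp\pi$ and put
$Q_j(\theta)=j\sum_{(x,y)\in F_j}\Delta_\theta(x,y)$. The functions
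$Q_j\colon K\to[0,\infty]$ are continuous, vanish on $S$, and increase to
$\infty$ outside $S$. Consequently
\begin{equation}\label{eq:down}
\max_K(Z-Q_j)\downarrow\max_SZ\quad\text{as }j\to\infty.
\end{equation}
To see this, let $\ell\ge\max_SZ$ be the limit. The compact sets
$\{Z-Q_j\ge\ell\}$ are non-empty and decreasing, and a common point lies in $S$
and has $Z\ge\ell$.

Fix $j$. Since $\rho\to\infty$, the law of large numbers and \eqref{eq:R} show
that $R_n\ge Q_j$ on $K$ with probability tending to one. On this event
\eqref{eq:identity} gives
\[
\max_SZ_n\le V_n\le\max_K(Z_n-Q_j).
\]
Both bounds are $1$-Lipschitz functions of $Z_n\in C(K)$. By Step 2 and the
portmanteau theorem, for every $t\in\R$,
\begin{align*}
\liminf P(V_n>t)&\ge P\big(\max\nolimits_SZ>t\big),\\
\limsup P(V_n\ge t)&\le P\big(\max\nolimits_K(Z-Q_j)\ge t\big).
\end{align*}
Letting $j\to\infty$ and using \eqref{eq:down} yields $V_n\weak\max_SZ$.
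\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
If both measures satisfy \eqref{eq:sum}, apply Proposition \ref{prop:general}
with $c=d^p$ and $a=b=2^{p-1}|\cdot|^p$. In the one-sample case with $p=1$, take
instead $c_{xy}=d(x,y)-|y|$, $a_x=|x|$ and $b=0$. This changes $W_1(\cdot,s)$ by
a finite constant and leaves the first components of the dual solutions
unchanged. Parts b) follow because $t\mapsto t^{1/p}$ is differentiable at
$W_p^p(r,s)>0$.

For parts a) take $s=r$. Then $\pi$ is the diagonal coupling, and $S$ consists of
the pairs $(\lambda,-\lambda)$ with $|\lambda|\le a$ and
$\lambda_x-\lambda_y\le d^p(x,y)$ on $\supp r$. Since
$\sqrt\alpha G-\sqrt{1-\alpha}H$ has the law of $G$, the limit of $V_n$ is
$\max_S\ip{G,\lambda}$. Extended by zero, these $\lambda$ lie in $\calS^*(r)$.
Conversely, the shift into $K$ shows that each element of $\calS^*(r)$ differs
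from one of them by a constant on $\supp r$. As $G$ vanishes outside $\supp r$
and sums to zero, the maximum over $\calS^*(r)$ is attained and has the same
value. It remains to take $p$-th roots.
\end{proof}

\subsection{Examination of the assumptions for $r\ne s$ and $p>1$}
\label{sub:examples}

In the following examples $d$ is the Euclidean distance and $x_0=0$. The first
shows, for every $p>1$, that Theorem \ref{thm:one} b) fails if one assumes only
$s\in\calP_p(\calX)$, whichever dual set is used. \citet[Section 1]{SH23} had
suggested, for convergence rates, that an extra condition on the unsampled
measure might be necessary.

\begin{example}[Failure of tightness]\label{ex:tight}
Let $\calX=\N_0$ and $p>1$, and put $N_k=2^{3^k}$ and $q_k=N_k^{1-3p}$ for
$k\ge1$. Let $r$ have mass $q_k$ at $N_k$, let $s$ have mass $q_k$ at $N_k^2$,
and place the remaining mass of both measures at $0$. Then
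\[
\sum_x|x|^p\sqrt{r_x}=\sum_kN_k^{(1-p)/2}<\infty,\qquad
\sum_y|y|^ps_y=\sum_kN_k^{1-p}<\infty.
\]
The point of $\supp r$ nearest to $N_k^2$ is $N_k$, and all others are at
distance at least $N_k^2-N_k/2$. So it is optimal to send each $N_k$ to $N_k^2$.
If $N_k$ is missing from the sample, no point of $\supp s$ becomes cheaper to
supply, and the cost per unit of mass at $N_k^2$ rises by at least
\[
(N_k^2-N_k/2)^p-(N_k^2-N_k)^p\ge2^{-p}N_k^{2p-1}.
\]
For $n=\lceil1/q_k\rceil$ this event has probability $(1-q_k)^n\to e^{-1}$, and
on it
\[
\sqrt n\big(W_p^p(\hat r_n,s)-W_p^p(r,s)\big)
\ge2^{-p}\sqrt{q_k}\,N_k^{2p-1}=2^{-p}N_k^{(p-1)/2}\to\infty.
\]
Hence this sequence is not tight, and neither is
$\sqrt n(W_p(\hat r_n,s)-W_p(r,s))$.
\end{example}

The next two examples concern the growth restriction in $\calS^*(r,s)$. In both,
$p=2$ and both measures satisfy \eqref{eq:sum}.

\begin{example}[$\calS^*(r,s)$ can be empty]\label{ex:empty}
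Let $\calX=\N_0$ and $r_k=2^{-k-1}$, and let $s$ be the image of $r$ under
$k\mapsto k^2$. This map is increasing and hence optimal. Every dual solution
therefore satisfies $\lambda_k+\mu_{k^2}=(k-k^2)^2$ and
$\lambda_{k+1}+\mu_{k^2}\le(k+1-k^2)^2$. Subtracting gives
$\lambda_{k+1}-\lambda_k\le1+2k-2k^2$, so $\lambda_k/k^2\to-\infty$ and
$\lambda\notin\linf$.
\end{example}

\begin{example}[$\calS^*(r,s)$ can be non-empty but too small]\label{ex:small}
Let $\calX=\mathbb Q$, and let $r$ and $s$ be uniform on $\{\pm1\}$ and
$\{\pm2\}$. The set $\Lambda(r,s)$ is given by $\mu_{\pm2}=1-\lambda_{\pm1}$ and
$|\lambda_1-\lambda_{-1}|\le8$, so the maximum of $\ip{G,\lambda}$ over it is
$8|G_1|$. The set $\calS^*(r,s)$ contains the pair $\lambda_x=-x^2$,
$\mu_y=y^2/2$. However, all its elements satisfy $\lambda_z,\mu_z\to0$ as
$0\ne z\to0$, and the constraints then force $\lambda_{\pm1}\le1$ and
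$\mu_{\pm2}\le4$. Thus $\lambda_{\pm1}\in[-3,1]$, and the supremum over
$\calS^*(r,s)$ is at most $4|G_1|$.
\end{example}

\subsection{Bounded diameter and finite support}\label{sub:bounded}

If $\calX$ has finite diameter $D$, Proposition \ref{prop:general} applies with
$c=d^p$, $a=D^p$ and $b=0$. Its only hypothesis is then
$\sum_x\sqrt{r_x}<\infty$, and $s$ is arbitrary, for one sample as well as for
two. This covers the setting of \citet[Section 2.5]{TSM19}.

For one sample, the condition on $s$ in \eqref{eq:ab} can also be replaced by
\[
\sum_xB_x\sqrt{r_x}<\infty,\qquad\text{where }B_x=r_x^{-1}\sum_y\pi_{xy}b_y.
\]
In the proof take $f_\theta(x)=\max(\lambda_x,-a_x-2B_x)$, which lies between
$\lambda_x$ and $g_\theta(x)=r_x^{-1}\sum_y\pi_{xy}(c_{xy}-\mu_y)$. Step 2
applies with $h=0$ and full rows $A_k$, and $\mu$ does not enter $Z_n$. The
penalty $R_n=\rho\ip{\hat r_n,f_\theta-\lambda}+\rho\ip{r,g_\theta-f_\theta}$
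vanishes on $S$ and is at least
$\rho\sum_{x,y}\min(\hat r_{n,x}/r_x,1)\pi_{xy}\Delta_\theta(x,y)$, which
suffices for Step 3. In particular, if $r$ has finite support, Theorem
\ref{thm:one} b) holds for every $s\in\calP_p(\calX)$, in agreement with
\citet{BGL22}.

\appendix
\section{Proof of Remark \ref{rem:sets}}\label{app}

On norm-bounded subsets of $\linf\times\linf$ the limiting process is continuous
under pointwise convergence, by dominated convergence. Its supremum over
$\calS^*(r,s)$ can therefore be taken over a fixed countable subset, and it
equals the essential supremum. Restriction to the supports maps $\calS^*(r,s)$
into $\Lambda(r,s)$, so this supremum is almost surely at most the maximum over
$\Lambda(r,s)$. For the reverse inequality fix $(\lambda,\mu)\in\Lambda(r,s)$.

\paragraph{The case $p=1$.}
The function $\varphi(z)=\inf_{y\in\supp s}(d(z,y)-\mu_y)$ is finite and
$1$-Lipschitz on $\calX$, with $\varphi\ge\lambda$ on $\supp r$ and
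$-\varphi\ge\mu$ on $\supp s$. The pair $(\varphi,-\varphi)$ is feasible, so
optimality of $(\lambda,\mu)$ forces equality in both. After a shift,
$\varphi(x_0)=0$ and hence $|\varphi(z)|\le|z|$. The optimal pairs
$(\varphi,-\varphi)$ with $\varphi$ $1$-Lipschitz and $\varphi(x_0)=0$ thus
represent all of $\Lambda(r,s)$ up to shifts. They form a norm-bounded subset of
$\calS^*(r,s)$ that is compact under pointwise convergence. So the two suprema
agree, and the one over $\calS^*(r,s)$ is attained.

\paragraph{The case $p>1$.}
Let $x_0$ be isolated, so that $\linf$ contains all bounded functions, and let
$(\lambda^0,\mu^0)\in\calS^*(r,s)$. Extend $\lambda$ and $\mu$ to $\calX$ by
$-\infty$. With $\tau_M(u)=\max(-M,\min(u,M))$, put
\[
\lambda^M=\lambda^0+\tau_M(\lambda-\lambda^0),\qquad
\mu^M=\mu^0+\tau_M(\mu-\mu^0).
\]
The map $\tau_M$ is odd, non-decreasing and $1$-Lipschitz. Hence $u+v\le\delta$
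with $\delta\ge0$ implies $\tau_M(u)+\tau_M(v)\le\delta$, and $u+v=0$ implies
$\tau_M(u)+\tau_M(v)=0$. Taking $\delta=d^p(x,y)-\lambda^0_x-\mu^0_y$ shows that
$\lambda^M_x+\mu^M_y\le d^p(x,y)$ everywhere, with equality on the support of an
optimal coupling. Thus $(\lambda^M,\mu^M)\in\calS^*(r,s)$. As $M\to\infty$, these
pairs converge to $(\lambda,\mu)$ in $L^2(r)\times L^2(s)$ by dominated
convergence, so the values of the Gaussian process converge in mean square. Its
value at $(\lambda,\mu)$ is therefore almost surely at most its supremum over
$\calS^*(r,s)$. \qed

\end{document}
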